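\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathfrak{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ft}{F^{\mathrm{tree}}}
\newcommand{\Bm}{\mathfrak{B}_{\mathrm{met}}}
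\newcommand{\Keff}{K_{\mathrm{eff}}}

\title{\textbf{The Price of a Lipschitz Budget in Spline KANs:}\\
Exact Balancing in General Gauges and Sharp Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layerwise Lipschitz budget in a Kolmogorov--Arnold network must be shared among the layers, and it must survive discretisation of the edges. Tankman solved the first problem for weighted $\ell^\infty$ norms. For the second he proved a minimax lower bound of order $h^3$, where $h$ is the mesh size. We strengthen both theorems.

First, we compute the optimal layer budget when each hidden coordinate may carry an arbitrary metric. We also show that the envelope formula $\|M_{L-1}\cdots M_0\|^{1/L}$ holds for weighted $\ell^{p_0},\dots,\ell^{p_L}$ norms if and only if the exponents are nonincreasing.

Second, we determine the minimax error. For linear Lipschitz-diminishing operators of rank $n$ on the class $\|f'\|_\infty\le B$, $\|f'''\|_\infty\le K$ over $[0,1]$, it equals
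\[
\min\bigl\{Kn^{-2},\ \sqrt{BK}\,n^{-2},\ Bn^{-1}\bigr\}
\]
up to absolute factors. The sharp constants in the first two regimes are $1/12$ and $1/\sqrt8$. If Lipschitz constants may grow by a factor $1+\eta$ and the $r$th derivative is bounded by $K$, the order on fine grids becomes $Kn^{-r}\eta^{1-r/2}$.

Finally, we deduce positive answers to two of Tankman's open problems, on the budget-compatible minimax and on the derivative overshoot of high-order schemes.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Two elementary schemes that respect the budget}

There are two obvious ways to discretise an edge function $f$ on a grid of step $h$ without increasing its Lipschitz constant. One can interpolate $f$ by a broken line. The derivative is then wrong by $O(h)$, but this error cancels on every cell, and the error in $f$ is $O(h^2)$. Or one can interpolate $f'$ by a broken line and integrate. The derivative is now wrong by only $O(h^2)$, but for a cubic this error has one sign, and the error in $f$ is again of order $h^2$.

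A scheme with both advantages would have error $O(h^3)$ on a class with bounded $f'$ and $f'''$, and the lower bound of Tankman \cite{T} leaves room for one. We prove that no such linear scheme exists, in any basis. Each of the two elementary schemes is in fact asymptotically optimal in its own regime, including the constant. We take up both questions of \cite{T}, in wider forms.

\medskip
\noindent\textbf{Q1 (allocation).} What is the best common layer constant when the hidden spaces are not confined to weighted $\ell^\infty$ norms?

\noindent\textbf{Q2 (approximation).} What is the true cost of preserving the budget, and how much of it does a small slack recover?

\subsection{The quantities to be computed}

For Q1, let $\Bm$ be the infimum of the largest layer Lipschitz constant over all choices of a metric on each hidden coordinate (Definition~\ref{def:gauge}).

For Q2, fix a compact interval $J$, an integer $r\ge3$ and $B,K>0$. For $n\ge1$ and $0\le\eta\le1$, let $\Qc_n(\eta)$ be the set of linear maps $Q:C^1(J)\to W^{1,\infty}(J)$ with
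\[
\dim\{(Qf)':f\in C^1(J)\}\le n,\qquad
\|(Qf)'\|_\infty\le(1+\eta)\|f'\|_\infty\quad\text{for all }f.
\]
Thus rank is counted modulo constants. Put
\[
\begin{gathered}
\E(Q)=\sup\bigl\{\osc_J(Qf-f):\ f\in W^{r,\infty}(J),\ \|f'\|_\infty\le B,\ \|f^{(r)}\|_\infty\le K\bigr\},\\
\E_n(\eta)=\inf_{Q\in\Qc_n(\eta)}\E(Q).
\end{gathered}
\]
The answer involves the length $\rho=(B/K)^{1/(r-1)}$, at which the two constraints balance, through
\begin{equation}\label{eq:Omega}
\Lambda(\delta)=\min\Bigl\{|J|,\ \rho,\ \frac{\delta}{\sqrt\eta}\Bigr\},\qquad
\Omega(\delta)=\min\bigl\{B\delta,\ K\delta^2\Lambda(\delta)^{r-2}\bigr\}.
\end{equation}
Here $\delta/\sqrt\eta=\infty$ if $\eta=0$.

\subsection{Results}

\textbf{A. Exact balancing in general gauges} (Theorems~\ref{thm:tree} and~\ref{thm:lp}).
For every network of depth $L$ with Lipschitz edges,
\[
\Bm=\Lip_\infty(\Ft)^{1/L},
\]
where $\Ft$ is the network unrolled into a tree. For weighted $\ell^{p_\ell}$ norms and $L\ge2$, the balanced value of every chain of envelopes is $\|M_{L-1}\cdots M_0\|_{p_0\to p_L}^{1/L}$ if and only if $p_0\ge\dots\ge p_L$.

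\medskip\noindent
\textbf{B. The minimax order, with slack} (Theorems~\ref{thm:upper} and~\ref{thm:main}).
If $r=3$, or if $r\ge4$ and $\rho\le|J|$, then for all $n\ge r-1$ and $0\le\eta\le1$,
\[
\E_n(\eta)\asymp\Omega(|J|/n),
\]
with constants depending only on $r$. The upper bound is attained by splines on a uniform grid.

\medskip\noindent
\textbf{C. Sharp constants} (Theorem~\ref{thm:const}).
Let $r=3$, $\eta=0$ and $\delta=|J|/n$. As $n\to\infty$, the quantity $\E_n(0)$ is
\[
\tfrac1{12}K|J|\,\delta^2\qquad\text{or}\qquad\sqrt{BK/8}\;\delta^2,
\]
up to a factor that tends to $1$ as $\rho/|J|\to\infty$ or $\rho/|J|\to0$, respectively.

\subsection{What is new and what is borrowed}

Second-order saturation of positive operators goes back to Korovkin \cite{Korovkin}. For operators of finite rank that preserve the sign of a derivative, Sidorov \cite{Sidorov} proves an $n^{-2}$ barrier for the error in that derivative. Our error is measured after one more integration. Broken-line interpolation shows that an integration can gain a full order, so such barriers do not settle Q2.

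The order $n^{-2}$ also occurs for Konovalov's relative widths \cite{Konovalov}, and a trade-off of the shape $n^{-r}\eta^{1-r/2}$ occurs in Babenko's work on splines with restricted derivatives \cite{Babenko}. Those results concern periodic classes, and the restriction is on the highest derivative of the approximant. Here the restricted derivative is the first, and the class has two independent parameters.

Several tools are standard. The Borsuk--Ulam construction of perfect splines and comparison with Euler splines come from the theory of widths \cite{Pinkus}. Touching a graph by sliding parabolas is borrowed from the Alexandrov--Bakelman--Pucci method; see \cite{Savin}. Our upper bound is a variant of a Boolean sum of operators. Theorem~\ref{thm:tree} uses quotient metrics \cite{BBI}. The weights in Theorem~\ref{thm:lp} are a chain version of those used for optimal matrix scaling \cite{SW,Bauer} and in the converse of Schur's test \cite{HS}.

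The new step in the lower bounds is to let the test function move monotonically with the evaluation point (Lemma~\ref{lem:slide}). Pointwise losses then add up, although the error of any one test function may cancel.

\subsection{Relation to Tankman's theorems}

Theorem~4.1 of \cite{T} gives the value $\|M_{L-1}\cdots M_0\|_{\infty\to\infty}^{1/L}$ for weighted $\ell^\infty$ norms. This formula is the case $p_\ell\equiv\infty$ of Theorem~\ref{thm:lp}. The value in Theorem~\ref{thm:tree} is never larger, and it can be smaller by any factor.

Theorem~6.15 of \cite{T} treats $r=3$, $\eta=0$ and operators that reproduce affine functions and take values in splines of degree $k$ on a uniform grid. It states that
\begin{equation}\label{eq:old}
\E(Q)\ge c_k\min\Bigl\{\Keff|J|h^2,\ \frac{Bh^3}{|J|^2}\Bigr\},\qquad
\Keff=\min\Bigl\{K,\frac{8B}{|J|^2}\Bigr\}.
\end{equation}
For fixed $B$ and $K$ this is of order $h^3$. Open problem~11.2 of \cite{T} asks whether the second term can be dropped, and Corollary~\ref{cor:minimax} shows that it can. Result~B goes further: even $\Keff|J|h^2$ is too small, by a factor of order $|J|/\rho$, when $h\le\rho\le|J|$. It also needs neither a spline range nor affine reproduction. Open problem~11.5 of \cite{T} is answered in Theorem~\ref{thm:over}.

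\section{Setting and conventions}

\subsection{Networks and gauges}

A network is a composition $F=\Phi_{L-1}\circ\dots\circ\Phi_0$ of layers
\[
\Phi_\ell(x)_j=\sum_{i=1}^{n_\ell}\varphi_{\ell,j,i}(x_i)
\]
with Lipschitz edges $\varphi_{\ell,j,i}$. Given a compact input box $X_0=\prod_iI_{0,i}$, put $I_{\ell+1,j}=\sum_i\varphi_{\ell,j,i}(I_{\ell,i})$ and $X_\ell=\prod_iI_{\ell,i}$. These are the smallest boxes with $\Phi_\ell(X_\ell)\subset X_{\ell+1}$. The envelope $M_\ell$ is the matrix with entries $\Lip(\varphi_{\ell,j,i};I_{\ell,i})$.

\begin{definition}[Metric gauge]\label{def:gauge}
A metric gauge assigns a metric to each $I_{\ell,i}$, equal to the usual distance when $\ell\in\{0,L\}$. The box $X_\ell$ carries the maximum of its coordinate metrics. We let $\Bm$ be the infimum, over metric gauges, of $\max_\ell\Lip(\Phi_\ell:X_\ell\to X_{\ell+1})$.
\end{definition}

The gauges of \cite{T} are those in which every metric is a multiple of the usual distance.

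\begin{definition}[Unrolled network]
Let $F_{0,i}$ be the identity on $I_{0,i}$, and set
\[
F_{\ell+1,j}(\xi^1,\dots,\xi^{n_\ell})=\sum_i\varphi_{\ell,j,i}\bigl(F_{\ell,i}(\xi^i)\bigr),
\]
where the $\xi^i$ range independently over the domains of the $F_{\ell,i}$. Each $F_{\ell,i}$ maps a box, with the $\ell^\infty$ distance, onto $I_{\ell,i}$. Put $\Lip_\infty(\Ft)=\max_j\Lip(F_{L,j})$.
\end{definition}

\subsection{Discretisation operators}

In the proofs we take $J=[0,1]$. The general case follows on replacing $(B,K)$ by $(B|J|,K|J|^r)$. For functions, $\|\cdot\|$ is the sup-norm. We write $s=r-1$. The space $\Sc_{k,h}$ consists of the continuous piecewise polynomials of degree at most $k$ on $G$ equal cells of length $h$. Their derivatives form a space of dimension $kG$.

An operator $Q\in\Qc_n(\eta)$ sends constants to constants. Hence $R(f')=(Qf)'$ defines a linear map $R:C(J)\to L^\infty(J)$ of rank at most $n$ and norm at most $1+\eta$. With $I$ ranging over subintervals of $J$,
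\begin{equation}\label{eq:E}
\E(Q)=\sup_{g\in\Gc}\ \sup_I\Bigl|\int_I(g-Rg)\Bigr|,\qquad
\Gc=\{g\in W^{s,\infty}(J):\|g\|\le B,\ \|g^{(s)}\|\le K\}.
\end{equation}
Conversely, any such $R$ defines $Qf(x)=f(0)+\int_0^xR(f')$.

We fix Borel representatives of a basis of the range of $R$. After setting them to zero on one null set, $|v(t)|\le\|v\|$ holds for all $t$ and all their rational combinations $v$. It then holds on the whole range, so we may evaluate $Rg$ pointwise.

\section{Exact balancing in general gauges}

\begin{theorem}[Balancing over all coordinate metrics]\label{thm:tree}
$\Bm=\Lip_\infty(\Ft)^{1/L}$. The infimum is attained whenever it is positive.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Suppose all layers are $b$-Lipschitz in some gauge. By induction, $F_{\ell,i}$ is $b^\ell$-Lipschitz into $I_{\ell,i}$ with its gauge metric. At $\ell=L$ this gives $\Lip_\infty(\Ft)\le b^L$.
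\end{proof}

\begin{proof}[Proof of the upper bound]
For $a,b\in I_{\ell,i}$, a \emph{chain} from $a$ to $b$ is a finite sequence of segments $[\xi_\nu,\xi'_\nu]$, $1\le\nu\le N$, in the domain of $F_{\ell,i}$, such that
\[
F_{\ell,i}(\xi_1)=a,\qquad F_{\ell,i}(\xi'_\nu)=F_{\ell,i}(\xi_{\nu+1}),\qquad F_{\ell,i}(\xi'_N)=b.
\]
Let $q_{\ell,i}(a,b)$ be the infimum of the total $\ell^\infty$ lengths of such chains. It is finite and symmetric, and it satisfies the triangle inequality. Also
\begin{equation}\label{eq:q}
|a-b|\le\Lip(F_{\ell,i})\,q_{\ell,i}(a,b).
\end{equation}
So $q_{\ell,i}$ is a metric, and $q_{0,i}$ is the usual distance.

Each layer is $1$-Lipschitz for these metrics. Indeed, suppose $q_{\ell,i}(x_i,y_i)<D$ for all $i$, and choose chains of length less than $D$. Traverse them simultaneously at unit speed, each waiting at its end, until time $D$. Between successive times at which some chain finishes a segment, the joint motion traces a segment in the domain of $F_{\ell+1,j}$. Its $\ell^\infty$ length is at most the elapsed time. The jumps between segments change no $F_{\ell,i}$, and hence do not change $F_{\ell+1,j}$. Thus $q_{\ell+1,j}(\Phi_\ell(x)_j,\Phi_\ell(y)_j)\le D$.

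Now take any $\tau>0$ with $\tau^L\ge\Lip_\infty(\Ft)$, and use the metrics $\tau^\ell q_{\ell,i}$ for $\ell<L$. Every layer is then $\tau$-Lipschitz; for the last layer this uses \eqref{eq:q}.
\end{proof}

\begin{example}[Two separate losses]
Identifying the copies of each input gives the first inequality below, and induction on the layers gives the second:
\[
\Lip_\infty(F)\le\Lip_\infty(\Ft)\le\|M_{L-1}\cdots M_0\|_{\infty\to\infty}.
\]
Metric gauges remove exactly the second loss. To see that it can be large, let $\varphi$ be an increasing homeomorphism of $[0,1]$ with two linear pieces, of slopes $a>1$ and $1/a$. Alternate $\varphi$ and $\varphi^{-1}$ in a network of width one and even depth. The best weighted $\ell^\infty$ budget is $a$, whereas $\Bm=1$.
\end{example}

We return to linear weights. Since $|\Phi_\ell(x)-\Phi_\ell(y)|\le M_\ell|x-y|$ coordinatewise, the envelope bounds the layer constant between any two weighted $\ell^p$ norms. These bounds can also be balanced exactly.

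\begin{theorem}[Balancing in $\ell^p$]\label{thm:lp}
Let $L\ge2$ and $p_0,\dots,p_L\in[1,\infty]$. Let $D_\ell$ range over positive diagonal matrices with $D_0=I$ and $D_L=I$. The identity
\[
\inf_D\max_\ell\|D_{\ell+1}^{-1}M_\ell D_\ell\|_{p_\ell\to p_{\ell+1}}
=\|M_{L-1}\cdots M_0\|_{p_0\to p_L}^{1/L}
\]
holds for all chains of nonnegative rectangular matrices if and only if $p_0\ge p_1\ge\dots\ge p_L$.
\end{theorem}

\begin{proof}
Write $P=M_{L-1}\cdots M_0$ and $D_\ell=\diag(d_\ell)$. Products and powers of vectors are coordinatewise, and $p'$ is the conjugate exponent. The inequality $\ge$ always holds, by submultiplicativity.

\emph{Sufficiency.} Assume first that all entries are positive and that $1<p_\ell<\infty$. By homogeneity we may take $\|P\|_{p_0\to p_L}=1$. Choose $u_0\ge0$ with $\|u_0\|_{p_0}=\|Pu_0\|_{p_L}=1$, and define
\[
u_{\ell+1}=M_\ell u_\ell,\qquad v_L=u_L^{p_L-1},\qquad v_\ell=M_\ell^\top v_{\ell+1}.
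\]
Then $v_\ell>0$, $\langle u_\ell,v_\ell\rangle=1$ and $\|v_0\|_{p_0'}\le1$. Equality in H\"older's inequality gives $v_0=u_0^{p_0-1}$, so $u_0>0$. Hence $\pi_\ell=u_\ell v_\ell$ is a positive probability vector. Put $d_\ell=u_\ell\pi_\ell^{-1/p_\ell}$, and note that $D_0=I$ and $D_L=I$.

The matrix $S_\ell=\diag(u_{\ell+1})^{-1}M_\ell\diag(u_\ell)$ has row sums $1$ and satisfies $\pi_{\ell+1}^\top S_\ell=\pi_\ell^\top$. The norm of $D_{\ell+1}^{-1}M_\ell D_\ell$ equals the norm of $S_\ell$ from $L^{p_\ell}(\pi_\ell)$ to $L^{p_{\ell+1}}(\pi_{\ell+1})$. This is at most $1$, by Jensen's inequality and $p_{\ell+1}\le p_\ell$.

For nonnegative matrices, add $\varepsilon$ to all entries and let $\varepsilon\downarrow0$. The left side is monotone in the entries and the right side is continuous. If some exponents are $1$ or $\infty$, approximate the sequence by nonincreasing sequences in $(1,\infty)$. The norms change by factors that tend to $1$ and do not depend on $D$.

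\emph{Necessity.} Suppose $p=p_j<q=p_{j+1}$. Take $n_j=n_{j+1}=2$ and all other widths equal to $1$. Let $M_j=I$, and let all entries of the other matrices be $1$. If $\gamma_\ell$ is the geometric mean of the entries of $d_\ell$, then
\[
\|D_{\ell+1}^{-1}M_\ell D_\ell\|\ge(\gamma_\ell/\gamma_{\ell+1})\|M_\ell\|.
\]
For $\ell=j$ this holds because the left side is $\max_id_{j,i}/d_{j+1,i}$. For $\ell\ne j$ the left side is $\|1/d_{\ell+1}\|_{p_{\ell+1}}\|d_\ell\|_{p'_\ell}$, and the arithmetic--geometric mean inequality applies. So the product of the layer norms is at least $\prod_\ell\|M_\ell\|$. The pair $(\prod_\ell\|M_\ell\|,\|P\|)$ equals
\[
(2^{1-1/q},2^{1-1/p}),\qquad(2^{1+1/p-1/q},2),\qquad(2^{1/p},2^{1/q})
\]
for $j=0$, $0<j<L-1$ and $j=L-1$, respectively. In each case the ratio is $2^{1/p-1/q}>1$.
\end{proof}

\section{A constructive upper bound: discretisation on two scales}

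In this section the constants $C,C_1$ depend only on $r$.

\begin{theorem}\label{thm:upper}
Suppose $r=3$ or $\rho\le|J|$. For every $G\ge1$ and $0\le\eta\le1$ there is $Q\in\Qc_{sG}(\eta)$, with values in $\Sc_{s,h}$ and reproducing affine functions, such that $\E(Q)\le C\,\Omega(h)$.
\end{theorem}

\begin{proof}
We construct $R$ with $R1=1$ and with values in the piecewise polynomials of degree less than $s$. Let $\pi g$ be the polynomial of degree less than $s$ that interpolates $g$ at $s$ equally spaced points of an interval of length $H$. Scaling and Rolle's theorem give, on that interval,
\begin{equation}\label{eq:interp}
|(\pi g)^{(i)}|\le CH^{-i}\|g\|,\qquad
|(g-\pi g)^{(i)}|\le H^{s-i}\|g^{(s)}\|\qquad(0\le i\le s).
\end{equation}

\emph{Step 1 (no slack).} Let $R$ take cell averages, so that $Q$ is broken-line interpolation. Then $\|R\|=1$ and
\begin{equation}\label{eq:one}
\E(Q)\le Bh,\qquad\text{and}\qquad\E(Q)\le CKh^2\rho^{s-1}\ \text{ if }\rho\le1.
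\end{equation}
For the second bound, use $\|f-Qf\|\le h^2\|f''\|/8$ and note that \eqref{eq:interp} with $H=\rho$ gives $\|g'\|\le CK\rho^{s-1}$ on $\Gc$.

If $r=3$, we may instead let $R$ be broken-line interpolation at the nodes $x_i=ih$. It has norm $1$ and rank $G+1$. On a cell, $|g-Rg|(t)\le K(t-x_i)(x_{i+1}-t)/2$, so
\begin{equation}\label{eq:two}
\E(Q)\le Kh^2/12.
\end{equation}

\emph{Step 2 (the fine scale).} We use the operator of \cite[Proposition~6.18]{T}. Let $Au$ be the broken line with nodal values $a_0=u(0)$, $a_G=u(1)$ and, for $0<i<G$, $a_i$ equal to the mean of $u$ on $[x_i-h/2,x_i+h/2]$. The operator $A$ is local, has norm $1$ and reproduces affine functions. Hence $\|u-Au\|\le Ch^j\|u^{(j)}\|$ for $j=1,2$. The trapezoidal formula gives, for $1\le i\le G$,
\[
\int_0^{x_i}(u-Au)=\int_0^{h/2}(u-a_0)+\int_{x_i-h/2}^{x_i}(u-a_i).
\]
Adding the contribution of incomplete cells, we obtain
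\begin{equation}\label{eq:A}
\sup_I\Bigl|\int_I(u-Au)\Bigr|\le Ch^2\|u'\|.
\end{equation}

Let $P_h$ be the cellwise $L^2$ projection onto polynomials of degree less than $s$. Then $u-P_hu$ has mean zero on each cell, and $\|u-P_hu\|\le Ch^j\|u^{(j)}\|$ for $j=2$ and $j=s$.

\emph{Step 3 (the coarse scale).} Let $h\le H\le1$. Fix $\zeta\in C_c^\infty(-1,1)$ whose integer translates sum to $1$, and put $\zeta_j(x)=\zeta(2x/H-j)$. Each nonempty set $J\cap\supp\zeta_j$ lies in a subinterval of $J$ of length $H$. Let $\pi_jg$ be the interpolant on that subinterval, and put $\Pi g=\sum_j\zeta_j\pi_jg$. Then $\Pi1=1$. By \eqref{eq:interp} and Leibniz's rule,
\[
\|(\Pi g)''\|\le CH^{-2}\|g\|,\qquad
\|(g-\Pi g)'\|\le CH^{s-1}\|g^{(s)}\|,\qquad
\|(\Pi g)^{(s)}\|\le C\|g^{(s)}\|.
\]
Define
\[
R=A+(P_h-A)\Pi.
\]
Since $\|(P_h-A)u\|\le Ch^2\|u''\|$, we have $\|R\|\le1+C_1h^2/H^2$ for some $C_1\ge1$. Moreover
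\[
g-Rg=(\mathrm{Id}-A)(g-\Pi g)+(\mathrm{Id}-P_h)\Pi g.
\]
Apply \eqref{eq:A} to the first term, and use the vanishing cell means of the second. This gives
\begin{equation}\label{eq:three}
\E(Q)\le CKh^2H^{s-1}+CKh^{s+1}\le 2CKh^2H^{s-1}.
\end{equation}

\emph{Step 4 (choice of scheme).} By \eqref{eq:one}, it suffices to reach the bound $CKh^2\Lambda(h)^{s-1}$. Put $H=h\sqrt{C_1/\eta}\in[h,\infty]$. If $H\le\min\{1,\rho\}$, then $H=\sqrt{C_1}\,\Lambda(h)$ and \eqref{eq:three} applies. Otherwise $\min\{1,\rho\}\le\sqrt{C_1}\,\Lambda(h)$. We then use \eqref{eq:one} if $\rho\le1$, and \eqref{eq:two} if $\rho>1$.
\end{proof}

\section{Lower bounds for operators of finite rank}

Fix $Q\in\Qc_n(\eta)$ and the associated operator $R$.

\begin{lemma}[Sliding test functions]\label{lem:slide}
Let $\lambda>0$ and $g\in C[-1-\lambda,1+\lambda]$. Suppose that $g_\tau=g(\cdot-\tau)|_J$ belongs to $\Gc$ for all $\tau\in[-\lambda,1+\lambda]$. Put
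\[
\Gamma(z)=\int_{z-\lambda}^{z+\lambda}g\quad(|z|\le1),\qquad
\Gamma_y=\Gamma(\cdot-y)|_J\quad(y\in J).
\]
Then every nondecreasing $T:(0,1)\to J$ satisfies
\[
\int_0^1\bigl(\Gamma_{T(t)}-R\Gamma_{T(t)}\bigr)(t)\,dt\le(1+2\lambda)\,\E(Q).
\]
\end{lemma}

\begin{proof}
We have $\Gamma_y=\int_{y-\lambda}^{y+\lambda}g_\tau\,d\tau$ in $C(J)$, and $R$ is bounded and of finite rank. By Fubini's theorem the left side equals
\[
\int_{-\lambda}^{1+\lambda}\int_{\{t:\,|T(t)-\tau|\le\lambda\}}(g_\tau-Rg_\tau)(t)\,dt\,d\tau.
\]
The inner domain is an interval, because $T$ is monotone. Now use \eqref{eq:E}.
\end{proof}

The monotone map will be the position of the vertex of a touching parabola.

\begin{lemma}[Touching parabolas]\label{lem:touch}
Let $\phi\in W^{2,\infty}(J)$ satisfy $\|\phi''\|\le1$ and $\phi(0)=\phi(1)=0$. Let $\sigma(t)=1$ if $\phi(t)\ge0$ and $\sigma(t)=-1$ otherwise, and put
\[
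T(t)=t+\sigma(t)\phi'(t),\qquad v(t)=|\phi(t)|+\tfrac12\phi'(t)^2.
\]
Then $T$ is a nondecreasing map from $(0,1)$ to $J$, and
\begin{equation}\label{eq:touch}
v(t)-\sigma(t)\phi(x)\le\tfrac12\bigl(x-T(t)\bigr)^2\qquad(x\in J).
\end{equation}
\end{lemma}

\begin{proof}
Taylor's formula gives $\sigma(t)\phi(x)\ge|\phi(t)|+\sigma(t)\phi'(t)(x-t)-\frac12(x-t)^2$, which is \eqref{eq:touch}. The same inequality shows that $\psi(x)=\frac12x^2+|\phi(x)|$ satisfies
\[
\psi(x)\ge\psi(t)+T(t)(x-t).
\]
Exchanging $x$ and $t$ and adding shows that $T$ is nondecreasing. The choice $x=0$ gives $T(t)\ge0$, and $x=1$ gives $T(t)\le(1+t)/2$.
\end{proof}

A \emph{perfect spline with $N$ pieces} is a $C^1$ function whose domain splits into $N$ intervals, on each of which its second derivative is identically $1$ or identically $-1$.

\begin{lemma}[Perfect splines in a kernel]\label{lem:perfect}
Let $\mathcal L:C^1(J)\to\R^n$ be linear and continuous, and let $m\ge1$ be an integer. There is a perfect spline $\phi$ with at most $n+m$ pieces such that $\mathcal L\phi=0$ and $\phi(j/m)=0$ for $0\le j\le m$. It satisfies
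\[
\|\phi\|\le\frac1{8m^2},\qquad\|\phi'\|\le\frac1{2m},\qquad
\int_0^1|\phi|\ge\frac1{12(n+m)^2}.
\]
\end{lemma}

\begin{proof}
Let $N=n+m$. For $\xi\in\R^N$ with $\sum|\xi_i|=1$, let $\phi_\xi''=\sgn\xi_i$ on consecutive intervals of lengths $|\xi_i|$, with $\phi_\xi(0)=\phi_\xi(1)=0$. The map $\xi\mapsto\phi_\xi$ is odd and continuous into $C^1(J)$. There remain $n+m-1=N-1$ linear conditions, and the Borsuk--Ulam theorem provides a $\xi$ that satisfies them.

The first two estimates follow from $|\phi''|\le1$ and the zeros at spacing $1/m$. For the third, note that $\phi'$ has slope $\pm1$ on each piece. Hence
\[
\int|\phi|\ge-\int\phi\phi''=\int(\phi')^2\ge\sum_i\frac{|\xi_i|^3}{12}\ge\frac1{12N^2}.\qedhere
\]
\end{proof}

\begin{proposition}[Basic inequality]\label{prop:basic}
Let $g$ and $\lambda$ be as in Lemma~\ref{lem:slide}, with $g$ even, nonnegative, and nonincreasing on $[0,1+\lambda]$. Suppose that $g''\equiv-\kappa<0$ on $[-\lambda-1/m,\lambda+1/m]$ for some integer $m\ge1$. Then
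\[
\E(Q)\ge\frac{2\lambda}{1+2\lambda}\Bigl(\frac{\kappa}{12(n+m)^2}-\eta\,g(0)\Bigr).
\]
\end{proposition}

\begin{proof}
Put $\beta=2\lambda\kappa$. The function $\Gamma$ is even and nonnegative. It is nonincreasing on $[0,1]$, since $\Gamma'(z)=g(z+\lambda)-g(z-\lambda)$. It equals $\Gamma(0)-\beta z^2/2$ for $|z|\le1/m$. Therefore
\begin{equation}\label{eq:Gamma}
0\le\Gamma(z)\le\Gamma(0)-\tfrac\beta2\min\{z^2,m^{-2}\}\qquad(|z|\le1).
\end{equation}

Take $\phi$ from Lemma~\ref{lem:perfect} with $R\phi=0$. Fix $t\in(0,1)$, and let $\sigma,T,v$ be the values at $t$ of the functions in Lemma~\ref{lem:touch}. Since $v+\|\phi\|\le3/(8m^2)$, inequality \eqref{eq:touch} improves to
\[
v-\sigma\phi(x)\le\tfrac12\min\{(x-T)^2,m^{-2}\}.
\]
By \eqref{eq:Gamma}, the function $u=\Gamma_T-\beta\sigma\phi$ thus satisfies $u\le\Gamma(0)-\beta v$. It also satisfies $u\ge-\beta\|\phi\|\ge\beta v-\Gamma(0)$, because \eqref{eq:Gamma} implies $\Gamma(0)\ge\beta/(2m^2)$. As $Ru=R\Gamma_T$, we get
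\[
R\Gamma_T(t)\le(1+\eta)\|u\|\le\Gamma(0)-\beta v+\eta\Gamma(0).
\]
On the other hand $|t-T|=|\phi'(t)|\le1/m$, so $\Gamma_T(t)=\Gamma(0)-\beta v+\beta|\phi(t)|$. Subtracting,
\[
(\Gamma_T-R\Gamma_T)(t)\ge\beta|\phi(t)|-\eta\Gamma(0).
\]
Integrate in $t$, and use Lemmas~\ref{lem:slide} and~\ref{lem:perfect} together with $\Gamma(0)\le2\lambda g(0)$.
\end{proof}

\begin{theorem}[Sharp budget-compatible saturation]\label{thm:main}
For each $r\ge3$ there are $c_r,C_r>0$ with the following properties. For all $B,K>0$, $n\ge1$ and $0\le\eta\le1$,
\[
\E_n(\eta)\ge c_r\,\Omega(|J|/n).
\]
If $n\ge r-1$, and $r=3$ or $\rho\le|J|$, then also $\E_n(\eta)\le C_r\,\Omega(|J|/n)$.
\end{theorem}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with $G=\lfloor n/s\rfloor$, and note that $\Omega(t\delta)\le t^r\Omega(\delta)$ for $t\ge1$. For the lower bound put $\delta=1/n$ and $\Lambda=\Lambda(\delta)$. Below, $c$ and $c'$ denote positive constants depending only on $r$.

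\emph{Case $\Lambda\ge20\delta$.} Fix an even $\chi\in C_c^\infty(\R)$, nonincreasing on $[0,\infty)$, with $\chi(z)=1-z^2/8$ on $[-2,2]$. Put
\[
\lambda=\frac\Lambda{20},\qquad m=\lceil1/\lambda\rceil\le n,\qquad
a=\frac{K\lambda^s}{\max\{1,\|\chi^{(s)}\|\}},\qquad g(z)=a\chi(z/\lambda).
\]
Since $\lambda\le\rho$, we have $a\le B$, so all translates of $g$ lie in $\Gc$. Proposition~\ref{prop:basic} applies with $\kappa=a/(4\lambda^2)$. As $\lambda\le1/2$ and $\eta\le\delta^2/(400\lambda^2)$, it gives
\[
\E(Q)\ge\lambda\Bigl(\frac1{192}-\frac1{400}\Bigr)\frac{a\delta^2}{\lambda^2}\ge cK\delta^2\Lambda^{r-2}.
\]

\emph{Case $\Lambda<20\delta$.} Fix a nonzero $b\in C_c^\infty(0,1)$ with $b\ge0$. As $R$ has rank at most $n$, it annihilates some function $\sum_{j=0}^n\alpha_jb((n+1)x-j)$ with $\max|\alpha_j|=1$. After multiplication by $c\min\{B,K\delta^s\}$, this function lies in $\Gc$. Apply \eqref{eq:E} on a cell where $|\alpha_j|=1$. This gives
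\[
\E(Q)\ge c'\min\{B\delta,K\delta^r\}\ge c'\,20^{2-r}\,\Omega(\delta).\qedhere
\]
\end{proof}

For $r=3$ and $\eta=0$ we may also take $m=1$ and $g(z)=\frac\kappa2((1+\lambda)^2-z^2)$ in Proposition~\ref{prop:basic}. The result is the explicit bound
\begin{equation}\label{eq:explicit}
\E(Q)\ge\frac{2\lambda}{1+2\lambda}\cdot\frac{\kappa}{12(n+1)^2}
\qquad\text{whenever}\quad 0<\kappa\le K,\quad\kappa(1+\lambda)^2\le2B.
\end{equation}

\begin{remark}[The remaining range]\label{rem:range}
Let $r\ge4$, $\rho>|J|$ and $\eta=0$. Quadratics $g$ have $g^{(s)}=0$, so \eqref{eq:explicit} holds without the condition $\kappa\le K$. Conversely, \eqref{eq:interp} with $H=1$ gives $\|g'\|\le CB$ on $\Gc$, and broken-line interpolation can be used. Thus $\E_n(0)\asymp B|J|/n^2$ in this range. The order without slack is therefore known for all $r$, $B$ and $K$.
\end{remark}

\section{Sharpness of the constants}

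\begin{theorem}[Optimality of the two elementary schemes]\label{thm:const}
Let $r=3$, so that $\rho=\sqrt{B/K}$.

\emph{(a)} If $\rho>|J|$, then for every $n\ge2$,
\[
\Bigl(1-\frac{|J|}\rho\Bigr)\frac{K|J|^3}{12(n+1)^2}\le\E_n(0)\le\frac{K|J|^3}{12(n-1)^2}.
\]

\emph{(b)} If $\rho\le|J|/3$, then, with an absolute constant $C$,
\[
1-C\Bigl(\frac\rho{|J|}\Bigr)^{1/4}
\le\liminf_{n\to\infty}\frac{n^2\,\E_n(0)}{|J|^2\sqrt{BK/8}}
\le\limsup_{n\to\infty}\frac{n^2\,\E_n(0)}{|J|^2\sqrt{BK/8}}
\le1+C\frac\rho{|J|}.
\]
\end{theorem}

Part (a) follows from \eqref{eq:two} with $G=n-1$ and from \eqref{eq:explicit} with $\kappa=K$ and $\lambda=\rho-1$. For part (b) we place the derivative of a perfect spline in the kernel of $R$, and we use the following classical comparison.

\begin{lemma}\label{lem:osc}
A perfect spline $\phi$ with at most $N$ pieces on an interval of length $a$ has oscillation at least $a^2/(4(N+2)^2)$.
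\end{lemma}

\begin{proof}
Divide the interval into $N+2$ parts of length $d=a/(N+2)$. Let $e$ be the Euler spline with $|e''|=1$ whose extrema are the division points. Its increments over the parts are alternately $d^2/4$ and $-d^2/4$.

If $\osc\phi<d^2/4$, the increments of $e-\phi$ also alternate in sign. Then $(e-\phi)'$ alternates at $N+2$ points, and $(e-\phi)''$ alternates at $N+1$ points that are not knots. At these points $\phi''=-\sgn(e-\phi)''$. This requires at least $N+1$ pieces, a contradiction.
\end{proof}

In the rest of this section $\lambda=\sqrt{2B/K}<1/2$ and $U=K\lambda=\sqrt{2BK}$. Note that $U/4=\sqrt{BK/8}$.

\begin{proof}[Proof of the upper bound in \textup{(b)}]
Let $g\in\Gc$. A central difference of step $\lambda$ gives $|g'|\le B/\lambda+K\lambda/2=U$ on $[\lambda,1-\lambda]$. A one-sided difference gives $|g'|\le3U/2$ on $J$.

Interpolate $f$ by a broken line, using cells of length at most $h$ in $[\lambda,1-\lambda]$ and at most $h/2$ elsewhere. This takes at most $(1+2\lambda)/h+3$ cells and gives $\|f-Qf\|\le Uh^2/8$. Hence $\E_n(0)\le\frac U4(1+2\lambda)^2(n-3)^{-2}$ for $n>3$.
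\end{proof}

\begin{proof}[Proof of the lower bound in \textup{(b)}]
Let $Q\in\Qc_n(0)$ and $m=\lceil\lambda^{1/4}n\rceil$. In this proof, implied constants and the meaning of ``large $n$'' depend only on $B$ and $K$.

\emph{Step 1: the profile.} Let $g$ be the even function with
\[
g(z)=B-\tfrac K2z^2\ \text{ on }[0,\lambda],\qquad
g(z)=-B+\tfrac K2(2\lambda-z)_+^2\ \text{ on }[\lambda,\infty).
\]
Its translates lie in $\Gc$. With $\Gamma$ as in Lemma~\ref{lem:slide}, put $V=(\Gamma(0)-\Gamma)/(2U)$. Then $V$ is even, nondecreasing on $[0,1]$, and at most $\lambda^2$. For $|z|\le\lambda$,
\[
\Gamma''(z)=g'(z+\lambda)-g'(z-\lambda)=-2K(\lambda-|z|),
\]
so $V(z)=z^2/2-|z|^3/(6\lambda)$ there. Consequently, for some $c>0$ depending on $\lambda$,
\begin{equation}\label{eq:V}
V(z)\ge cz^2,\qquad V(z)=\tfrac12z^2+O(|z|^3)\qquad(|z|\le1).
\end{equation}

\emph{Step 2: the monotone map.} By Lemma~\ref{lem:perfect} there is a perfect spline $\phi$ with at most $n+1$ pieces, $\|\phi'\|\le1/2$ and $R(\phi')=0$. Cut $J$ into $m$ equal blocks. If $\phi$ has $N_j$ pieces on block $j$, then $\sum_jN_j\le n+m$. Let $a_j<b_j$ be points of block $j$ at which $\phi$ takes its two extreme values on that block. Define
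\[
\epsilon=\frac1{2m}\sum_j\sgn\bigl(\phi(a_j)-\phi(b_j)\bigr)\mathbf 1_{[a_j,b_j)},\qquad
T=\frac1{2m}\sum_j\bigl(\mathbf 1_{[a_j,1]}+\mathbf 1_{[b_j,1]}\bigr).
\]
Then $T:J\to J$ is nondecreasing, and
\begin{equation}\label{eq:T}
|T(t)-t|\le1/m,\qquad|\epsilon(x)-\epsilon(t)|\le|T(x)-T(t)|.
\end{equation}
Lemma~\ref{lem:osc} and Jensen's inequality give
\begin{equation}\label{eq:gain}
-\int_0^1\epsilon\phi'\ge\frac1{2m}\sum_j\frac1{4m^2(N_j+2)^2}\ge\frac1{8(n+3m)^2}.
\end{equation}

\emph{Step 3: approximate touching.} Put
\[
\theta(x)=\int_0^x\bigl(T(y)-y+\epsilon(y)\phi''(y)\bigr)\,dy,\qquad
\Psi_t(x)=V\bigl(x-T(t)\bigr)+\theta(x)-\epsilon(t)\phi'(x).
\]
Both $\theta$ and $\theta-\epsilon(t)\phi'$ have sup-norm and Lipschitz constant at most $2/m$. We claim that
\begin{equation}\label{eq:min}
\min_J\Psi_t\ge\Psi_t(t)-O(m^{-3}).
\end{equation}
Let $\widetilde\Psi_t$ be the same function with $z^2/2$ in place of $V(z)$. Almost everywhere,
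\[
\widetilde\Psi_t'(x)=T(x)-T(t)+\bigl(\epsilon(x)-\epsilon(t)\bigr)\phi''(x).
\]
By \eqref{eq:T} this is nonpositive for $x<t$ and nonnegative for $x>t$. So $\widetilde\Psi_t$ is minimal at $t$.

Now let $x$ minimise $\Psi_t$, and put $z=x-T(t)$. From $\Psi_t(x)\le\Psi_t(t)$ and \eqref{eq:V} we get
\[
cz^2\le O(m^{-2})+\tfrac2m\bigl(|z|+\tfrac1m\bigr),
\]
so $z=O(1/m)$. Hence $\Psi_t-\widetilde\Psi_t=O(m^{-3})$ at both $x$ and $t$, which proves \eqref{eq:min}.

\emph{Step 4: the budget.} For large $n$ the function $u_t=2\lambda^2-\Psi_t$ is nonnegative. By \eqref{eq:min}, $\|u_t\|\le u_t(t)+O(m^{-3})$. Since $\|R\|\le1$, it follows that
\[
(u_t-Ru_t)(t)\ge-O(m^{-3}).
\]
We have
\[
u_t=\gamma+\frac{\Gamma_{T(t)}}{2U}-\theta+\epsilon(t)\phi',\qquad
0\le\gamma:=2\lambda^2-\frac{\Gamma(0)}{2U}\le\frac{4\lambda}UB.
\]
Integrate the preceding inequality in $t$. Use \eqref{eq:E} for the constant $\gamma$, Lemma~\ref{lem:slide} for the second term, and $R(\phi')=0$ with \eqref{eq:gain} for the last. The result is
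\begin{equation}\label{eq:almost}
\frac1{8(n+3m)^2}\le\frac{1+10\lambda}{2U}\,\E(Q)+\Bigl|\int_0^1(\theta-R\theta)\Bigr|+O(m^{-3}).
\end{equation}

\emph{Step 5: the correction $\theta$.} Extend $\theta$ continuously by constants. Let $\theta_w(x)$ be its mean over $[x-w,x+w]$, where $w=\sqrt\lambda/n$. Then
\[
\|\theta-\theta_w\|\le\frac wm,\qquad\|\theta_w\|\le\frac2m,\qquad\|\theta_w''\|\le\frac2{mw}.
\]
For large $n$ we have $Kw\le B$, so $\frac12Kmw\,\theta_w\in\Gc$. Thus
\[
\Bigl|\int_0^1(\theta-R\theta)\Bigr|\le\frac{2w}m+\frac{2\,\E(Q)}{Kmw}
\le\frac{2\lambda^{1/4}}{n^2}+\frac{2\lambda^{1/4}}U\,\E(Q).
\]
Insert this in \eqref{eq:almost}. All estimates are uniform in $Q$, so
\[
\liminf_{n\to\infty}n^2\,\E_n(0)\ge\frac U4\cdot
\frac{(1+3\lambda^{1/4})^{-2}-16\lambda^{1/4}}{1+10\lambda+4\lambda^{1/4}}.
\]
Since $\lambda=\sqrt2\,\rho$, this is the required bound.
\end{proof}

\section{Consequences: the cost of exact and approximate stability}

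\subsection{Exact stability on a spline grid}

\begin{corollary}[Budget-compatible minimax]\label{cor:minimax}
Let $r=3$ and $k\ge1$. Every linear $Q:C^1(J)\to\Sc_{k,h}$ that does not increase Lipschitz constants satisfies
\[
\E(Q)\ge\frac{\Keff|J|h^2}{216(k+1)^2}\qquad\text{for all }B,K>0.
\]
For $k\ge2$, with or without the requirement of affine reproduction,
\[
\inf_Q\E(Q)\asymp\min\bigl\{K|J|h^2,\ \sqrt{BK}\,h^2,\ Bh\bigr\},
\]
with constants depending only on $k$.
\end{corollary}

\begin{proof}
Here $Q\in\Qc_{kG}(0)$. For the first statement, take $\lambda=1/2$ and $\kappa=\Keff/9$ in \eqref{eq:explicit}. The second follows from Theorems~\ref{thm:upper} and~\ref{thm:main}.
\end{proof}

\subsection{The overshoot of high-order schemes}

A high-order scheme must exceed the budget on some smooth function. Open problem~11.5 of \cite{T} asks whether the excess is at least of order $h^k$. It is, and only the estimate for function values is needed.

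\begin{theorem}[Quantitative overshoot]\label{thm:over}
Let $J=[0,1]$ and $k\ge2$. Let $Q:C^{k+1}(J)\to\Sc_{k,h}$ be linear, with $\|f-Qf\|\le C_0h^{k+1}\|f^{(k+1)}\|$ for all $f$. Then
\[
\omega:=\sup\bigl\{\|(Qf)'\|-\|f'\|:\ \|f'\|\le1,\ \|f^{(k+1)}\|\le1\bigr\}
\ge c_kh^k-2C_0h^{k+1},
\]
where $c_k>0$ depends only on $k$.
\end{theorem}

\begin{proof}
Since $Q1=1$, the operator $R$ is well defined on $C^k(J)$. Its rank is at most $n=kG$. Fix a nonzero $b\in C_c^\infty(0,1)$ with $\|b''\|\le1$ and $\|b^{(k)}\|\le1$, and consider
\[
\phi(x)=(2n)^{-k}\sum_{j=0}^{2n-1}\alpha_jb(2nx-j).
\]
Choose $\alpha$ to be a vertex of the polytope $\{\alpha\in[-1,1]^{2n}:R\phi=0\}$. At least $n$ of its coordinates are $\pm1$, so $\int|\phi|\ge2c_kh^k$ for a suitable $c_k>0$. Also $\|\phi''\|\le1$, $\|\phi^{(k)}\|\le1$ and $\|\phi\|\le1/8$.

Take $\lambda=1/2$ and $g(z)=\frac{25}{24}-\frac12z^2$, for which $\Gamma(z)=1-\frac12z^2$. Fix $t$ and use the notation of Lemma~\ref{lem:touch}. The function $u=\Gamma_T-\sigma\phi$ satisfies $0\le u\le1-v$ and $\|u^{(k)}\|\le2$. The definition of $\omega$, applied to a primitive of $u/2$, gives
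\[
R\Gamma_T(t)=Ru(t)\le1-v+2\omega.
\]
Since $\Gamma_T(t)=1-v+|\phi(t)|$, we obtain
\[
\int_0^1|\phi|\le2\omega+\int_0^1\bigl(\Gamma_{T(t)}-R\Gamma_{T(t)}\bigr)(t)\,dt.
\]
The Fubini identity in the proof of Lemma~\ref{lem:slide} remains valid, because it now involves $R$ only on quadratics. By hypothesis, each of its inner integrals is at most $2C_0h^{k+1}$. The last term is therefore at most $4C_0h^{k+1}$.
\end{proof}

\subsection{Slack shared across depth}

Let $0<c\le L$, and discretise every edge of a depth-$L$ network by an operator in $\Qc_n(c/L)$. On the same intervals, each envelope grows entrywise by a factor of at most $1+c/L$. The product of the envelope norms thus grows by a factor of at most $e^c$.

Suppose $\rho\le|J|$. For all sufficiently small $\varepsilon$, Theorem~\ref{thm:main} shows that the least rank that guarantees edge error $\varepsilon$ is
\[
n\asymp|J|\,(K/\varepsilon)^{1/r}\,(L/c)^{1/2-1/r}.
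\]
With no slack it is $n\asymp|J|\,(K\rho^{r-2}/\varepsilon)^{1/2}$. So an edgewise slack of $c/L$ restores the full approximation order, and its price in grid size is exactly of order $(L/c)^{1/2-1/r}$.

\section{Open problems}

\begin{problem}[Intermediate constants]
For $r=3$ and a fixed ratio $\rho/|J|$, does $n^2\E_n(0)$ converge, and to what? Theorem~\ref{thm:const} identifies the constant only as this ratio tends to $0$ or to $\infty$.
\end{problem}

\begin{problem}[Nearly polynomial classes]
Find the order of $\E_n(\eta)$, uniformly in all parameters, when $r\ge4$, $\rho>|J|$ and $\eta>0$. The lower bound of Theorem~\ref{thm:main} holds there, but Remark~\ref{rem:range} shows that it is not sharp at $\eta=0$ when $\rho/|J|$ is large.
\end{problem}

\end{document}
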